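# Faster Rates in Nonparametric Regression from Independent Sources of Unequal Precision

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fixed number of independent sources observe one curve on regular designs, with Gaussian errors of unequal variances. We find the minimax $L_q$ risk over Besov-type classes, up to constants free of the sample sizes and variances, for every finite $q\ge1$ except one critical value. Sources with the same design density can together give a polynomially faster rate than any one of them. For curves of bounded variation, $N^{2/3}$ precise observations and $N$ noisy ones each give an integrated mean squared error of order $N^{-2/3}$, but together they give $N^{-5/6}(\log N)^{1/2}$. We determine when such gains occur, and the sharp exponent of the largest gain over the best $k$ sources. One automatic estimator attains the rate in probability without knowing the variances or the smoothness, up to a chosen maximal order. Under squared error, no linear estimator improves on the minimax rate of the best single source.

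**Key Words:** adaptive bandwidth, Besov class, local polynomial, minimax rate, unequal variances

## 1. Introduction

Several laboratories measure the same response, each with its own number of design points and its own precision. Their data follow

$$y_{i\nu}=m(x_{i\nu})+\varepsilon_{i\nu},\qquad i=1,\ldots,K,\quad \nu=1,\ldots,n_i,$$

where the errors of source $i$ have variance $\sigma_i^2$. We ask how much better $m$ can be estimated from all the sources than from the best one, and how to obtain that gain automatically.

Gerard and Schucany (1996, and Technical Report 275) study two sources with fixed variances and proportional sample sizes. They recommend a common local bandwidth, with weights proportional to the local precisions. The precisions then add, and the asymptotic mean squared error improves on that of the better source by a factor of at most $2^{4/5}$. Their analysis concerns a fixed curve with a continuous second derivative. Local bandwidths matter most for curves of uneven smoothness, for which the single-source theory is due to Donoho and Johnstone (1998) and Lepski, Mammen, and Spokoiny (1997), among others. The closest result to ours is that of DeVore *et al.* (2025), who find the single-source minimax risk over Besov classes uniformly in the noise level.

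Recent articles give settings in which two samples yield a faster rate than either alone. In Zhou and Yang (2025) the design densities differ, in Wu *et al.* (2026) the covariate covariances differ, and in Xiang, Zhou, and Yang (2026) the regression functions differ. Here the curve is the same and the design densities may be identical. The gain comes from one source being sparse and precise while another is dense and noisy.

Our results assume fixed $K$, Gaussian errors, and regular designs. The curve has $s\ge d/p$ derivatives in $L_p$ on a cube in $\mathbb R^d$, in the sense of (2.2) below. The loss is the $L_q$ norm, with $1\le q<\infty$ and $q\ne p(1+2s/d)$.

The first result is the minimax risk, up to constants, for all sample sizes and variances. For one source and $q<p(1+2s/d)$ it reduces to the rate of DeVore *et al.* (2025). The second is an estimator that chooses a source for each bandwidth and attains this rate in probability, with no logarithmic loss. It needs only an upper bound on $s$ and does not use the variances.

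The remaining results measure the value of combining. A polynomial gain is possible exactly when

$$p<q<p(1+2s/d),$$

which for squared error means $p<2$. If the best $k$ sources give risk $t$ on the unit ball, then all the sources give risk at least of order $t^{1+\Delta/k}$, for an explicit $\Delta$. This exponent is attained with $k+1$ sources. In particular, any given number of sources can all be indispensable to the rate.

Section 2 gives the minimax risk and Section 3 the automatic estimator. Section 4 compares combined and separate sources. Proofs are in the Appendix.

## 2. Methodology

### 2.1 Background

The design points are fixed in $[0,1)^d$, and

$$y_{i\nu}=m(x_{i\nu})+\varepsilon_{i\nu},\qquad \varepsilon_{i\nu}\sim N(0,\sigma_i^2)\ \text{independently},\quad \sigma_i>0. \tag{2.1}$$

Put $v_i=\sigma_i^2/n_i$. Let $\mathcal D_j$ be the partition into half-open dyadic cubes of volume $h_j=2^{-jd}$. The letter $h$ always denotes a volume, which for $d=1$ is a bandwidth.

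The designs are *regular* if, for some $B\ge1$, every dyadic cube of volume $h\ge B/n_i$ contains at least $n_ih/B$ points of source $i$. Grids are regular. So are the designs $x_{i\nu}=F_i^{-1}(\nu/(n_i+1))$ of Gerard and Schucany, when the design densities are bounded away from zero.

Fix an integer $S\ge1$, and let $\mathcal P$ be the polynomials of degree less than $S$. For a cube $Q$, put $b(Q)=\inf_{P\in\mathcal P}\sup_Q|m-P|$. Throughout,

$$0<s\le S,\qquad 0<p\le\infty,\qquad \beta=s/d\ge1/p,\qquad 1\le q<\infty .$$

The class $\mathcal M(s,p,L)$ consists of the measurable $m$ with

$$\sup|m|\le L,\qquad \Big(\sum_{Q\in\mathcal D_j}h_j\,b(Q)^p\Big)^{1/p}\le Lh_j^{\beta}\quad\text{for all } j\ge0, \tag{2.2}$$

with a maximum in place of the sum if $p=\infty$. For $d/p<s<S$, this is a ball of the Besov space $B^s_{p,\infty}$ under an equivalent norm. For $d=s=p=1$, it contains every curve whose supremum and total variation are at most $L$. Our lower bounds use only sums of disjoint smooth bumps of one width, so they also hold for that total variation ball.

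The minimax risk is

$$R=\inf_{\hat m}\ \sup_{m\in\mathcal M(s,p,L)}\big(E\|\hat m-m\|_q^q\big)^{1/q}. \tag{2.3}$$

When $q=2$, $R^2$ is the minimax integrated mean squared error (IMSE).

Positive constants $c$ and $C$ may depend on $d,S,B,K,s,p,q$, and on the error probability $\alpha$ of Section 3. They never depend on the $n_i$, the $\sigma_i$, or $L$. The symbol $\asymp$ means equality up to such constants.

### 2.2 Minimax Risk from Combined Sources

A source with $n_ih<1$ can miss a feature of volume $h$ entirely, however precise it is. The best variance available at volume $h$ is therefore

$$v(h)=\min\{v_i:\ n_ih\ge1\},$$

with $v(h)=\infty$ if no source qualifies. Put $\beta'=\beta-(1/p-1/q)_+$, which is positive, and

$$g_1=(v/h)^{1/2},\qquad g_2=Lh^{\beta'}.$$

When $p<q$, put $\theta=p/q$ and $a=\theta\beta-(1-\theta)/2$, and define

$$g_3=(Lh^\beta)^\theta(\ell v/h)^{(1-\theta)/2}=L^\theta h^a(\ell v)^{(1-\theta)/2},\qquad \ell=\log\Big(e+\frac{v}{L^2h^{2\beta+1}}\Big).$$

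Note that $a>0$ exactly when $q<p(2\beta+1)$. When $q\le p$, put $g_3=\infty$. Finally, let

$$g(h,v)=\min\{g_1,g_2,g_3\},\qquad \rho=\sup_{0<h\le1}g\big(h,v(h)\big). \tag{2.4}$$

The three terms are the errors from keeping, discarding, and thresholding the features of volume $h$. Their minimum is the order of the risk over an $\ell_p$ ball of normal means (Donoho and Johnstone, 1994).

**Theorem 1**

Assume model (2.1).

*i)* For arbitrary design points, every estimator satisfies

$$\sup_{m\in\mathcal M(s,p,L)}P\big(\|\hat m-m\|_q\ge c\rho\big)\ge\tfrac12 .$$

*ii)* If the designs are regular and $q\ne p(2\beta+1)$, then $R\asymp\rho$.

The excluded value of $q$ always exceeds 2, so IMSE is covered for every class. The theorem also shows that, for given sample sizes and noncritical $q$, no placement of the points improves on the rate of regular designs.

## 3. Source and Bandwidth Selection

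### 3.1 Local Polynomial Fits

Assume regular designs. Divide each dyadic cube $Q$ into $A$ congruent dyadic bins, where $A=A(d,S)$ is given in Lemma 2. Say that source $i$ *resolves* the volume $h$ if $n_ih\ge AB$. In that case every bin of a cube of volume $h$ contains points of the source.

Let $P_{iQ}$ be the polynomial in $\mathcal P$ that minimizes

$$\sum_{\text{bins }Q'\subset Q}\big(\bar y_{iQ'}-\bar P_{iQ'}\big)^2,$$

where the bars denote averages over the points of source $i$ in $Q'$. For $S=2$ this is a local linear fit to bin means.

### 3.2 Estimation of the Variances

Fix $\alpha\in(0,1)$. Sources with $n_i<AB$ are not used. For any other source, take the smallest dyadic volume that it resolves. In each cube $Q$ of that volume, select one of its design points from every bin. Choose a unit vector on these $A$ points that is orthogonal to $\mathcal P$, and let $z_Q$ be its inner product with the responses. These contrasts generalize the pseudo-residuals of Gasser, Sroka, and Jennen-Steinmetz (1986). Set

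$$\hat\sigma_i=\frac{8K}{\alpha}\,\operatorname{median}_Q|z_Q|,\qquad \hat v_i=\hat\sigma_i^2/n_i. \tag{3.1}$$

For a very precise source, $\hat\sigma_i$ mostly reflects the roughness of $m$ and can far exceed $\sigma_i$. Lemma 1 shows that this does not affect the rate.

### 3.3 The Automatic Estimator

Let $J$ be the last level whose volume is resolved by some source. If there is none, set $\hat m_A=0$. For $0\le j\le J$, let $i_j$ minimize $\hat v_i$ among the sources that resolve $h_j$. Let $F_j$ equal $P_{i_jQ}$ on each $Q\in\mathcal D_j$, and put

$$T_j=F_j-F_{j-1},\qquad F_{-1}=0 .$$

At a level where the chosen source changes, $T_j$ is a difference between fits from two sources.

The *blocks* of level $j\ge1$ are the cubes of $\mathcal D_{j-1}$, and level 0 has the whole domain as its only block. Let $M_j$ be the number of blocks. Order the values $Y_Q=\sup_Q|T_j|$ as $Y_{(1)}\ge\cdots\ge Y_{(M_j)}$. With $\Lambda=3+\log(6K^2/\alpha)$ and the constant $C_1$ of Lemma 2, define

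$$\tau_{jr}=C_1\Big[\Lambda\,\frac{\hat v_{i_j}}{h_j}\,\log\frac{eM_j}{r}\Big]^{1/2},\qquad \hat r_j=\max\{r:\ Y_{(r)}>3\tau_{jr}\}, \tag{3.2}$$

where $\hat r_j=0$ if the set is empty. Let $\hat T_j$ equal $T_j$ on the $\hat r_j$ blocks with largest $Y_Q$, and zero elsewhere. The estimator is

$$\hat m_A=\sum_{j=0}^J\hat T_j .$$

Thresholding differences of piecewise polynomial fits follows DeVore *et al.* (2025). The step-up rule (3.2) is a version of the false discovery rate thresholding of Abramovich *et al.* (2006). The added ingredient is the choice of source at each level.

**Theorem 2**

Assume model (2.1) with regular designs. The estimator $\hat m_A$ uses none of $\sigma_1,\ldots,\sigma_K,s,p,q,L$. For all $s,p,q$ as in Section 2.1 with $q\ne p(2\beta+1)$, and all $L>0$,

$$\sup_{m\in\mathcal M(s,p,L)}P\big(\|\hat m_A-m\|_q>C\rho\big)\le\alpha .$$

## 4. Comparison of Combined and Separate Sources

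In this section $L=1$, which loses nothing after rescaling the responses. Let $\rho^{(k)}$ and $R^{(k)}$ be the smallest values of (2.4) and (2.3) obtainable from $k$ of the sources.

### 4.1 Two Sources

If one source has both the larger $n_i$ and the smaller $v_i$, it determines $\rho$ by itself. The other case is as follows.

**Theorem 3**

Let $K=2$, with regular designs, $n_1\le n_2$, and $v_1\le v_2\le1$. If $p<q<p(2\beta+1)$, then

$$R\asymp v_1^{\frac{\beta}{2\beta+1}}+n_2^{-\beta'}+\min\Big\{v_2^{\frac{\beta}{2\beta+1}},\ \ n_1^{-\beta'},\ \ n_1^{-a}\big[v_2\log(e+v_2n_1^{2\beta+1})\big]^{\frac{1-\theta}{2}}\Big\}. \tag{4.1}$$

The risk from source $i$ alone is of order $v_i^{\beta/(2\beta+1)}+n_i^{-\beta'}$.

The last entry of the minimum involves the sample size of one source and the precision of the other. Table 1 shows its effect.

**Table 1.** Order of the Minimax IMSE for $d=1$, with $\sigma_1=1/N$, $n_2=N$, and $\sigma_2=1$

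| $(s,p)$ | $n_1$ | Either source alone | Both sources |
|---|---|---|---|
| $(1,1)$ | $N^{2/3}$ | $N^{-2/3}$ | $N^{-5/6}(\log N)^{1/2}$ |
| $(2,1)$ | $N^{4/15}$ | $N^{-4/5}$ | $N^{-9/10}(\log N)^{1/2}$ |
| $(2,3/2)$ | $N^{12/55}$ | $N^{-4/5}$ | $N^{-17/20}(\log N)^{1/4}$ |
| $(2,2)$ | $N^{1/5}$ | $N^{-4/5}$ | $N^{-4/5}$ |

The first three rows follow from (4.1), and the last from (2.4).

An informal calculation explains the first row. Consider a curve with $1/\delta$ jumps of size $\delta$. The precise source places each jump within $1/n_1$, for a total squared error of $\delta/n_1$. The noisy source places each within $1/(N\delta^2)$, for a total of $1/(N\delta)$. Thus one source fails on a few large jumps and the other on many small ones. With both available, the worst case is an intermediate $\delta$, and the error is about $(n_1N)^{-1/2}$.

The gain requires decisions based on the responses. Call an estimator *linear* if it is an affine function of them. Any combination of local linear fits with nonrandom weights and bandwidths is linear, even if these vary with location.

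**Theorem 4**

Assume model (2.1), with $q=2$ and $p<2$. Every linear estimator based on all $K$ sources satisfies

$$\sup_{m\in\mathcal M(s,p,1)}E\|\hat m-m\|_2^2\ge c\,(\rho^{(1)})^2 .$$

### 4.2 Several Sources

Define

$$\Delta=a\Big(\frac1{\beta'}-\frac1\beta\Big)\quad\text{if } p<q<p(2\beta+1),\qquad \Delta=0\quad\text{otherwise}. \tag{4.2}$$

In the first case $\Delta>0$. For squared error, $\Delta=(2-p)_+\,d/(4s)$.

**Theorem 5**

*i)* For all sample sizes and variances, and $1\le k\le K$,

$$\rho\ \ge\ (\rho^{(k)})^{1+\Delta/k}.$$

Hence $R\ge c\,(R^{(k)})^{1+\Delta/k}$ for regular designs and $q\ne p(2\beta+1)$.

*ii)* Let $p<q<p(2\beta+1)$ and $k\ge1$. For every $t\in(0,1/2)$ there are sample sizes and variances for $K=k+1$ sources such that, with regular designs,

$$R^{(k)}\ge ct\qquad\text{and}\qquad R\le C\,t^{1+\Delta/k}\big(\log(1/t)\big)^{(1-\theta)/2}.$$

When $\Delta=0$, one source attains the combined rate. When $\Delta>0$, part *ii)* gives $k+1$ sources of which none can be dropped without a polynomial loss. Part *i)* shows that this loss is the largest possible, apart from the logarithm.

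## 5. Conclusions

For a fixed number of Gaussian sources on regular designs, combining can change the rate of convergence. Apart from the critical index $q=p(2\beta+1)$, this is possible exactly when $p<q<p(2\beta+1)$, and the exponent $1+\Delta/k$ gives its extent. The gain requires a smaller source to be much more precise than a larger one, which is why it is absent from asymptotics with fixed variances. The estimator of Section 3 obtains it by using precise sources at large bandwidths and dense sources at small ones.

The constants here are not sharp, and they depend on $K$. The thresholds were chosen for the proof and would need calibration in practice. We have not determined the minimax risk at the critical index, or for a growing number of sources.

## 6. Appendix

Five lemmas precede the proofs of the theorems.

**Lemma 1**

*i)* The function $g$ is nondecreasing in $v$, and $\min\{Lh^\beta,g_1\}\le g\le L$. For $\lambda\ge1$, we have $g(h,\lambda v)\le\lambda g(h,v)$ and, if $\lambda h\le1$, $g(\lambda h,v)\le\lambda^\beta g(h,v)$.

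*ii)* If $q\ne p(2\beta+1)$ and $v<\infty$, the sum of $g(h_j,v)$ over any finite set of levels is at most $C$ times its largest term.

*iii)* Let $v^+(h)=\min\{v_i+L^2n_i^{-2\beta-1}: n_ih\ge1\}$. Then $g(h,v^+(h))\le4\rho$ for all $h\le1$.

*iv)* Let $w(h,v)$ be nonincreasing in $h$, with $w(h,\infty)=\infty$, and put $r=\sup_h\min\{g_2,w(h,v(h))\}$. For some single source, the same supremum computed from that source alone is at most $r$.

*Proof.* *i)* This follows from the definitions. We use $\beta'\le\beta$, $a\le\beta$, the fact that $\ell$ decreases in $h$, and $\log(e+\lambda x)\le\lambda\log(e+x)$.

*ii)* Between levels $j$ and $j'$, $\ell$ changes by a factor of at most $C(1+|j-j'|)$. Apart from a power of $\ell$, each finite one of $g_1,g_2,g_3$ is a constant times a nonzero power of $h$. Its sum over a finite set of levels is therefore at most $C$ times its value at one end of the set. Partition the levels according to which of the three is smallest.

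*iii)* Define $h^*$ by $L(h^*)^\beta=2\rho$. Always $v^+(h)\le v(h)+L^2h^{2\beta+1}$. For $h\le h^*$, part *i)* gives

$$g(h,v^+(h))\le2\max\{g(h,v(h)),\,Lh^\beta\}\le4\rho .$$

Suppose $h^*<h\le1$. Since $\rho\ge\min\{2\rho,(v(h^*)/h^*)^{1/2}\}$, we have $v(h^*)/h^*\le\rho^2$. Therefore $v^+(h)/h\le v^+(h^*)/h^*\le5\rho^2$, and $g\le g_1\le4\rho$.

*iv)* If $r=L$, any source will do. Otherwise take $(r/L)^{1/\beta'}<h^*\le1$. Then $g_2(h^*)>r$, so $w(h^*,v(h^*))\le r$ and some source attains $v(h^*)$. For that source alone, the minimum is at most $g_2(h^*)$ when $h<h^*$, and at most $r$ when $h\ge h^*$. Let $h^*$ decrease to $(r/L)^{1/\beta'}$ along a sequence on which the source is the same. ∥

**Lemma 2**

There are $A=A(d,S)>\dim\mathcal P$ and $C_1=C_1(d,S,B)$ with the following properties, for regular designs.

*i)* If source $i$ resolves the volume of $Q$, then $P_{iQ}$ is unique and linear in the responses, and $\sup_Q|EP_{iQ}-m|\le Cb(Q)$.

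*ii)* Form $T_j$ from fixed sources $i$ and $i'$ that resolve $h_j$ and $h_{j-1}$, taking $i'=i$ if $j=0$. For its blocks, put $\mu_Q=\sup_Q|ET_j|$ and $Z_Q=\sup_Q|T_j-ET_j|$. The $Z_Q$ are independent, and for $m\in\mathcal M(s,p,L)$ and $x\ge1$,

$$\Big(M_j^{-1}\sum_Q\mu_Q^p\Big)^{1/p}\le CLh_j^\beta,\qquad P\Big(Z_Q>C_1\big[x\max(v_i,v_{i'})/h_j\big]^{1/2}\Big)\le e^{-x}. \tag{6.1}$$

*Proof.* The first step is the norming set argument of scattered data approximation (Wendland, 2005). On the unit cube, $\sup|\nabla P|\le C\sup|P|$ for $P\in\mathcal P$. If $A$ is large enough, $P$ keeps its sign and at least half its maximal size on a bin whose closure contains a maximizer of $|P|$. By scaling,

$$\sup_Q|P|\le2\max_{Q'}|\bar P_{iQ'}|.$$

The fit is therefore unique and reproduces $\mathcal P$. Since least squares is an orthogonal projection, $\sup_Q|P_{iQ}|\le2\sqrt A\max_{Q'}|\bar y_{iQ'}|$. Applying this to $m-P$ proves *i)*.

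For $j\ge1$, part *i)* gives $\mu_Q\le Cb(Q)$, because $b$ does not increase on passing to a subcube. For $j=0$, $\mu_Q\le CL$. Hence (2.2) gives the first bound in (6.1).

Different blocks use disjoint data. Also, $Z_Q$ is at most $4\sqrt A$ times the largest in absolute value of $A(2^d+1)$ or fewer bin averages of errors. Each is normal with variance at most $AB\max(v_i,v_{i'})/h_j$. A union bound gives the second bound in (6.1). ∥

For nonnegative numbers indexed by blocks, a subscript $(r)$ denotes the $r$th largest.

**Lemma 3**

Let $Y_Q,\mu_Q,Z_Q\ge0$ be indexed by $M$ blocks, with $|Y_Q-\mu_Q|\le Z_Q$. Put $\tau_r=\epsilon[\log(eM/r)]^{1/2}$, and suppose $Z_{(r)}\le\tau_r$ for all $r$. Keep the $\hat r$ blocks with largest $Y_Q$, where $\hat r=\max\{r:Y_{(r)}>3\tau_r\}$, or zero if there is no such $r$. Put $e_Q=Z_Q$ on kept blocks and $e_Q=\mu_Q$ on the others. Then, for all $r$ and $0<\gamma<\infty$,

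$$e_{(r)}\le6\tau_r,\qquad \sum_Qe_Q^\gamma\le C_\gamma\sum_Q\mu_Q^\gamma. \tag{6.2}$$

*Proof.* Note that $\tau_{\lceil r/2\rceil}\le\sqrt2\,\tau_r$. The $r$th largest discarded $Y_Q$ is at most $3\tau_{\hat r+r}\le3\tau_r$. Since $e_Q\le Z_Q+Y_Q1\{Q\text{ discarded}\}$,

$$e_{(r)}\le\tau_{\lceil r/2\rceil}+3\tau_{\lceil r/2\rceil}\le6\tau_r .$$

For the second bound only the kept blocks matter, so assume $\hat r\ge1$. For $r\le\hat r$, $\tau_r^2\le\tau_{\hat r}^2(1+\log(\hat r/r))$. The kept blocks therefore contribute at most $\sum_{r\le\hat r}\tau_r^\gamma\le C_\gamma\hat r\,\tau_{\hat r}^\gamma$.

Fewer than $\hat r/2$ blocks have $Z_Q>\sqrt2\,\tau_{\hat r}$, and every kept block has $Y_Q>3\tau_{\hat r}$. So at least $\hat r/2$ blocks have $\mu_Q>\tau_{\hat r}$, and $\hat r\,\tau_{\hat r}^\gamma\le2\sum_Q\mu_Q^\gamma$. ∥

**Lemma 4**

For regular designs and $m\in\mathcal M(s,p,L)$, with probability at least $1-\alpha/2$, every source with $n_i\ge AB$ satisfies

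$$v_i\le\hat v_i\le C(v_i+L^2n_i^{-2\beta-1}).$$

*Proof.* The cubes used in (3.1) have volume $h<2^dAB/n_i$. Each $z_Q$ is normal with variance $\sigma_i^2$, and $|Ez_Q|\le\sqrt A\,b(Q)$.

If $\hat\sigma_i<\sigma_i$, at least half of the $|z_Q|$ are below $\alpha\sigma_i/(8K)$. Each has probability at most $\alpha/(8K)$ of being so, whatever its mean. By Markov's inequality the event has probability at most $\alpha/(4K)$.

By (2.2), at most a quarter of the cubes have $b(Q)>4^{1/p}Lh^\beta$. If the median exceeds $4(K/\alpha)^{1/2}\sigma_i+\sqrt A\,4^{1/p}Lh^\beta$, then at least a quarter of the cubes have $|z_Q-Ez_Q|>4(K/\alpha)^{1/2}\sigma_i$. By the inequalities of Chebyshev and Markov, this has probability at most $\alpha/(4K)$. Sum over the sources. ∥

**Lemma 5** (Massart, 2007, Lemma 4.10)

Let $1\le\kappa\le M/4$. A set of $M$ elements has a family $\Omega$ of subsets of size $\kappa$ whose pairwise symmetric differences exceed $\kappa/2$, with $\log|\Omega|\ge0.233\,\kappa\log(M/\kappa)$.

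<u>Proof of Theorem 1</u>

*i)* Fix $h\le1$ and write $v=v(h)$. It suffices to prove the bound with $g(h,v)$ in place of $\rho$.

*Cubes with little information.* Let $H$ be the largest dyadic volume not exceeding $h/(c_0K)$, where $c_0\ge16$ is a large absolute constant. Then $H\asymp h$. For a cube $Q$ of volume $H$, let $I(Q)$ be the sum of $\sigma_i^{-2}$ over all design points in $Q$.

The sources with $n_ih<1$ have fewer than $K/h$ points in total, so they meet at most a quarter of the cubes. The other sources have total precision at most $K/v$. They contribute more than $4KH/v$ to $I(Q)$ for at most a quarter of the cubes. We can therefore select $M=1/(2H)$ cubes with

$$I(Q)\le4KH/v. \tag{6.3}$$

*The curves.* Fix a smooth nonzero $\phi$ supported inside the unit cube, with $0\le\phi\le1$, and let $\phi_Q$ be its rescaling to $Q$. For a set $\omega$ of $\kappa$ selected cubes, put

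$$m_\omega=\delta\sum_{Q\in\omega}\phi_Q,\qquad u=\kappa H .$$

When $h_j\le H$, Taylor's theorem bounds the sum in (2.2), raised to the power $1/p$, by $C\delta u^{1/p}(h_j/H)^{S/d}$. When $h_j>H$, at most $\kappa$ cubes have $b\neq0$, and the bound is $\delta u^{1/p}(h_j/H)^{1/p}$. Also $\sup|m_\omega|\le\delta\le\delta u^{1/p}H^{-1/p}$. Since $1/p\le\beta\le S/d$,

$$m_\omega\in\mathcal M(s,p,L)\quad\text{whenever}\quad\delta\le cLH^\beta u^{-1/p}. \tag{6.4}$$

*Testing.* Let $u\le1/8$ and take $\Omega$ from Lemma 5. Then $\log|\Omega|\ge c\kappa\log(e/u)$, and $\log|\Omega|\ge4\log2$ if $c_0$ is large enough. By (6.3), the Kullback–Leibler divergence of the data under $m_\omega$ from the data under $m=0$ is at most $2K\delta^2\kappa H/v$. Choose

$$\delta=c\min\big\{LH^\beta u^{-1/p},\ [v\log(e/u)/H]^{1/2}\big\},$$

with $c$ so small that (6.4) holds and the divergence is at most $\frac14\log|\Omega|$. By Fano's inequality, any rule for identifying $\omega$ errs with probability at least $1/2$ for some $\omega$. The curves are $c\delta u^{1/q}$ apart in $L_q$. So, for some $\omega$, the error of $\hat m$ is at least $cG(u)$ with probability at least $1/2$, where

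$$G(u)=\min\big\{Lh^\beta u^{1/q-1/p},\ g_1u^{1/q}[\log(e/u)]^{1/2}\big\}.$$

For any $u\in[h,1]$, the interval $[u/16,u/8]$ contains a multiple of $H$. The conclusion therefore holds for every $u\in[h,1]$, with a smaller $c$.

*Choice of $u$.* If $q\le p$ or $g_1\le Lh^\beta$, then $G(1)\ge g$. If $p<q$ and $v=\infty$, then $G(h)=g$. In the remaining case put

$$x=g_1/(Lh^\beta)>1,\qquad u^*=(x\sqrt\ell)^{-p}.$$

Here $\ell=\log(e+x^2)$, so $\log(e/u^*)\ge c\ell$. The ratio of the second entry of $G$ to the first is $xu^{1/p}[\log(e/u)]^{1/2}$. This is at least $c$ at $u^*$, and hence at least a smaller constant on all of $[u^*,1]$. If $u^*\ge h$, then $G(u^*)\ge cg_3$. If $u^*<h$, then $G(h)\ge cg_2$. ∥

*ii)* The lower bound follows from *i)*. For the upper bound, construct $F_j$ and $T_j$ as in Section 3.3, using the true $v_i$. If no source resolves $h_0=1$, then $v(1/(AB))=\infty$, and the zero estimator has error at most $L\le C\rho$.

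Otherwise write $T_j^0$ and $F_J^0$ for the fits computed from error-free responses. For any rule that keeps or discards blocks,

$$\|\hat m-m\|_q\le\sum_{j=0}^J\|\hat T_j-T_j^0\|_q+\|F_J^0-m\|_q,\qquad \|\hat T_j-T_j^0\|_q^q\le M_j^{-1}\sum_Qe_Q^q, \tag{6.5}$$

where $e_Q=Z_Q$ on kept blocks and $e_Q=\mu_Q$ on the others.

Use Jensen's inequality when $q\le p$, and $\|\cdot\|_{\ell_q}\le\|\cdot\|_{\ell_p}$ when $q>p$. Lemma 2 and (2.2) then give

$$\Big(M_j^{-1}\sum_Q\mu_Q^q\Big)^{1/q}\le CLh_j^{\beta'},\qquad \|F_J^0-m\|_q\le CLh_J^{\beta'}\le C\rho. \tag{6.6}$$

The last step holds because $v(h_{J+1}/(AB))=\infty$.

At level $j$, evaluate $g_1,g_2,g_3,\ell$ at $(h_j,v_{i_j})$. Note that $v_{i_{j-1}}\le v_{i_j}$. If $g_1$ is smallest, keep every block. If $g_2$ is smallest, discard every block. By (6.1) and (6.6), in both cases

$$E\|\hat T_j-T_j^0\|_q^q\le Cg(h_j,v_{i_j})^q. \tag{6.7}$$

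Otherwise $p<q$, and we keep the blocks with $Y_Q>\tau=2C_1g_1[(1+p)\ell]^{1/2}$. Separating the cases $Z_Q\le\tau/2$ and $Z_Q>\tau/2$ gives

$$e_Q\le2\min(\mu_Q,\tau)+3Z_Q1\{Z_Q>\tau/2\}.$$

By (6.1), the average of $\min(\mu_Q,\tau)^q$ is at most $C\tau^{q-p}(Lh_j^\beta)^p\le Cg_3^q$. By the Cauchy–Schwarz inequality and (6.1), $E[Z_Q^q1\{Z_Q>\tau/2\}]\le Cg_1^qe^{-p\ell/2}$. Moreover,

$$g_1^qe^{-p\ell/2}\le g_1^q(Lh_j^\beta/g_1)^p\le g_3^q. \tag{6.8}$$

Thus (6.7) holds at every level.

Since $v_{i_j}=v(h_j/(AB))$, Lemma 1 *i)* gives $g(h_j,v_{i_j})\le C\rho$. Group the levels by the source $i_j$ and apply Lemma 1 *ii)* to each of the at most $K$ groups. This yields $\sum_jg(h_j,v_{i_j})\le C\rho$. Minkowski's inequality in (6.5) completes the proof. ∥

<u>Proof of Theorem 2</u>

The case in which no source resolves $h_0$ was treated above. Fix a level with $M$ blocks and a pair of sources as in Lemma 2. Let $\tau_r^0$ be the threshold (3.2) with $\max(v_i,v_{i'})$ in place of $\hat v_{i_j}$. By independence and (6.1),

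$$P(Z_{(r)}>\tau_r^0)\le\binom Mr\Big(\frac r{eM}\Big)^{\Lambda r}\le\Big(\frac r{eM}\Big)^{(\Lambda-1)r}\le(eM)^{1-\Lambda}.$$

The last step uses the fact that $r\log(eM/r)$ increases on $[1,M]$. Sum over $r$, all levels, and all pairs of sources. Since $\Lambda\ge3$ and $\sum_jM_j^{-1}\le3$, the total is at most $3K^2e^{1-\Lambda}\le\alpha/2$.

Work on the event that none of these exceedances occurs and that Lemma 4 holds. It has probability at least $1-\alpha$. It covers every pair of sources, so the dependence of $i_j$ on the data causes no difficulty. Because

$$\max(v_{i_j},v_{i_{j-1}})\le\max(\hat v_{i_j},\hat v_{i_{j-1}})=\hat v_{i_j},$$

Lemma 3 applies at level $j$ with $\epsilon=C_1\sqrt\Lambda\,g_1$. Here $g_1,g_2,g_3,\ell$ are evaluated at $(h_j,\hat v_{i_j})$.

Let $W=M_j^{-1}\sum_Qe_Q^q$. The first bound in (6.2) gives $W\le Cg_1^q$. The second, with $\gamma=q$ and (6.6), gives $W\le Cg_2^q$.

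If $p<q$, split the sum at $\tau=6\epsilon(p\ell)^{1/2}$. By (6.2) with $\gamma=p$, the terms with $e_Q\le\tau$ contribute at most $C\tau^{q-p}(Lh_j^\beta)^p\le Cg_3^q$. The first bound in (6.2) shows that the other terms contribute at most

$$(6\epsilon)^q\int_0^1[\log(e/x)]^{q/2}\,1\{\log(e/x)>p\ell\}\,dx\le Cg_1^qe^{-p\ell/2}\le Cg_3^q,$$

by (6.8). Hence $\|\hat T_j-T_j^0\|_q\le Cg(h_j,\hat v_{i_j})$ at every level.

Lemma 4 gives $\hat v_{i_j}\le Cv^+(h_j/(AB))$, so $g(h_j,\hat v_{i_j})\le C\rho$ by Lemma 1 *i)* and *iii)*. Group the levels by source and apply Lemma 1 *ii)* as before. The result follows from (6.5) and (6.6). ∥

<u>Proof of Theorem 3</u>

Put $\Phi(H,v)=\sup_{h<H}g(h,v)$. Since $g$ is nondecreasing in $v$,

$$\rho=\max\{\Phi(1,v_1),\ \Phi(1/n_1,v_2),\ \Phi(1/n_2,\infty)\},$$

and $\Phi(H,\infty)=H^{\beta'}$.

For $v\le1$, let $h_v=v^{1/(2\beta+1)}$, so that $g(h_v,v)=h_v^\beta$. When $h\ge h_v$, we have $g\le g_1\le h_v^\beta\le\min(g_2,g_3)$.

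When $h\le h_v$, put $x=g_1/h^\beta\ge1$. Then $g_3/g_1=x^{-\theta}[\log(e+x^2)]^{(1-\theta)/2}\le C$, so $g\asymp\min(g_2,g_3)$. Since $a>0$, this minimum is increasing in $h$ up to a constant factor. Therefore

$$\Phi(H,v)\asymp\min\{h_v^\beta,\ H^{\beta'},\ g_3(H,v)\},\qquad \Phi(1,v)\asymp h_v^\beta .$$

Substitution and Theorem 1 give (4.1). For one source, $\rho=\max\{\Phi(1,v_i),\Phi(1/n_i,\infty)\}$. ∥

<u>Proof of Theorem 4</u>

Fix $h$, write $v=v(h)$, and use the cubes selected in (6.3). Put $\hat c_Q=\langle\hat m,\phi_Q\rangle/\|\phi_Q\|_2^2$, which is affine in the responses. Let $\lambda_Q$ be the change in its mean when $\phi_Q$ is added to $m$. By the Cauchy–Schwarz inequality,

$$\lambda_Q^2\le\operatorname{Var}(\hat c_Q)\,I(Q).$$

Suppose that some $\lambda_Q\le1/2$. Take $\delta=cH^{\beta-1/p}$, so that $\delta\phi_Q$ is in the class by (6.4). The biases of $\hat c_Q$ at $m=0$ and $m=\delta\phi_Q$ differ by at least $\delta/2$. One of these curves therefore has IMSE at least $(\delta/4)^2\|\phi_Q\|_2^2\ge cg_2^2$.

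Otherwise $v<\infty$, and $\operatorname{Var}(\hat c_Q)\ge v/(16KH)$ for all $1/(2H)$ selected cubes. By Bessel's inequality, the IMSE at $m=0$ is at least $\sum_Q\|\phi_Q\|_2^2\operatorname{Var}(\hat c_Q)\ge cg_1^2$.

The maximal IMSE is thus at least $c\sup_h\min(g_1,g_2)^2$. Lemma 1 *iv)* with $w=g_1$ shows that $\sup_h\min(g_1,g_2)\ge\rho^{(1)}$. ∥

<u>Proof of Theorem 5</u>

*i)* Put $w=\min(g_1,g_3)$. If $\Delta=0$, then either $g_3=\infty$ or $a\le0$, so $w$ is nonincreasing in $h$. Lemma 1 *iv)* gives $\rho^{(k)}\le\rho^{(1)}\le\rho$.

Let $\Delta>0$. We may assume $\rho<1$. Define $t>\rho$ by $\rho=t^{1+\Delta/k}$, and put

$$\zeta=t^{-\Delta/(ka)},\qquad \eta_i=t^{1/\beta'}\zeta^{i-1},\quad i=1,\ldots,k+1. \tag{6.9}$$

Then $\zeta^a=t/\rho$, and $\eta_{k+1}=t^{1/\beta}$ by (4.2). For $i\le k$ we have $g_2(\eta_i)\ge t>\rho$, so $w(\eta_i,v(\eta_i))\le\rho$. Retain a source attaining $v(\eta_i)$ for each $i\le k$. We show that $g\le t$ at every $h$ with these sources alone.

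If $h<\eta_1$, then $g_2\le t$. If $\eta_i\le h\le\eta_{i+1}$, the $i$th retained source is available. Since $w(\lambda h,v)\le\lambda^aw(h,v)$ for $\lambda\ge1$, it gives $w\le\zeta^a\rho=t$.

At $h=\eta_{k+1}$ we have $g_3\ge t^\theta g_1^{1-\theta}$, so $w\le t$ forces $g_1\le t$. This remains true for all larger $h$. Hence $\rho^{(k)}\le t$. The statement for $R$ follows from Theorem 1. ∥

*ii)* Given $t$, put $r=t^{1+\Delta/k}$, define $\zeta$ and $\eta_1,\ldots,\eta_{k+1}$ by (6.9), and put $\eta_0=r^{1/\beta'}$. Number the sources $0,\ldots,k$. Take $n_i=\lceil1/\eta_i\rceil$, and choose the variances so that

$$\eta_{i+1}^a\,v_i^{(1-\theta)/2}=r\quad(i<k),\qquad v_k=r^2\eta_k .$$

First use all the sources. If $h<\eta_0$, then $g_2\le r$. If $h\ge\eta_k$, source $k$ gives $g_1\le r$. If $\eta_i\le h<\eta_{i+1}$ with $i<k$, source $i$ gives $g_3\le r\ell^{(1-\theta)/2}$. Here $\ell\le C\log(1/t)$, because $v_i$ and $\eta_i$ are fixed powers of $t$. Hence

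$$\rho\le Cr\big(\log(1/t)\big)^{(1-\theta)/2}.$$

Now remove source $i$ and take $h=\eta_{i+1}/2$. Then $g_2\ge ct$, and every source $i'>i$ has $n_{i'}h<1$. If $i=0$, no source is available and $g=g_2\ge ct$.

If $i\ge1$, the best available variance $v$ is at least $v_{i-1}$, since $v_0>\cdots>v_{k-1}$. Therefore

$$g_3\ge h^{\theta\beta}g_1^{1-\theta}=h^av^{(1-\theta)/2}\ge2^{-a}\zeta^ar=2^{-a}t .$$

Since $h^\beta\le t$, this also gives $g_1\ge ct$. Thus $\rho^{(k)}\ge ct$, and Theorem 1 converts both bounds into the stated bounds on the risks. ∥

## References

Abramovich, F., Benjamini, Y., Donoho, D.L., and Johnstone, I.M. (2006), Adapting to Unknown Sparsity by Controlling the False Discovery Rate, *The Annals of Statistics 34*, 584-653.

DeVore, R., Nowak, R.D., Parhi, R., Petrova, G., and Siegel, J.W. (2025), Optimal Recovery Meets Minimax Estimation, arXiv:2502.17671.

Donoho, D.L. and Johnstone, I.M. (1994), Minimax Risk over $\ell_p$-Balls for $\ell_q$-Error, *Probability Theory and Related Fields 99*, 277-303.

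Donoho, D.L. and Johnstone, I.M. (1998), Minimax Estimation via Wavelet Shrinkage, *The Annals of Statistics 26*, 879-921.

Gasser, Th., Sroka, L., and Jennen-Steinmetz, C. (1986), Residual Variance and Residual Pattern in Nonlinear Regression, *Biometrika 73*, 625-633.

Gerard, P.D. and Schucany, W.R. (1996), On Combining Independent Nonparametric Regression Estimators, *Statistics and Probability Letters 26*, 25-34.

Gerard, P.D. and Schucany, W.R., *Nonparametric Regression from Independent Sources*, Technical Report SMU/DS/TR-275, Department of Statistical Science, Southern Methodist University.

Lepski, O.V., Mammen, E., and Spokoiny, V.G. (1997), Optimal Spatial Adaptation to Inhomogeneous Smoothness: An Approach Based on Kernel Estimates with Variable Bandwidth Selectors, *The Annals of Statistics 25*, 929-947.

Massart, P. (2007), *Concentration Inequalities and Model Selection*, Berlin: Springer.

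Wendland, H. (2005), *Scattered Data Approximation*, Cambridge: Cambridge University Press.

Wu, D., Chen, L., Misiakiewicz, T., and Mondelli, M. (2026), When Do Data Mixtures Improve Scaling Laws? Insights from High-Dimensional Regression, arXiv:2609.38011.

Xiang, P., Zhou, L., and Yang, Y. (2026), Synergistic Learning in Domain Adaptation with a Known Link: A Minimax Understanding, arXiv:2610.15576.

Zhou, L. and Yang, Y. (2025), On a Synergistic Learning Phenomenon in Nonparametric Domain Adaptation, arXiv:2511.17009.
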